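# HOW MUCH MEMORY REPAIRS A GRAPH NEURAL TANGENT KERNEL: A SHARP FOUR-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed-Memory GNTK supplements a graph neural tangent kernel (GNTK) with attribute moments up to a chosen order. The collisions that motivated it are repaired at order one or three. We determine the order needed in the worst case. Suppose that two graphs with at most $n$ vertices have equal mean-pooled outputs under every self-looped, symmetrically normalized ReLU GCN with biases. We prove that if any moment separates them, then one of order below $4n/3$ does. The bound also holds when only the bias-free multi-depth GNTK collides, provided that the inputs are one-hot and either the graphs are regular or a one-hot degree channel is appended. The constant $4/3$ is sharp: we construct connected regular graphs with binary attributes that collide under both models and first differ at order $4n/3-O(\sqrt n)$. Without a collision the worst case is $2n-O(\sqrt n)$, while the previously known collision criterion cannot exceed $n-3$. For one-hot inputs and bounded degree, the recovered signal must decay exponentially with the order. Finally, we give a 24-vertex pair that one round of colour refinement separates but Fixed-Memory GNTK does not, at any depth or order.

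## 1 INTRODUCTION

Give one triangle of the triangular prism one attribute and the other triangle another. Do the same for the two sides of $K_{3,3}$. Anonymous (2027) showed that no graph convolutional network (GCN) with normalized, self-looped propagation and mean readout distinguishes these graphs, and neither does its tangent kernel. That paper repairs such collisions by storing the moments

$$M_p(G)=\frac1{|V_G|}X_G^\top P_G^pX_G, \tag{1}$$

where $X_G$ holds the attributes and $P_G$ is the propagation matrix. The resulting kernel is Fixed-Memory GNTK (FM-GNTK). Order one repairs the pair above, and another attribute assignment on the same graphs needs order three.

These examples leave open how many orders must be stored. Linear algebra shows that two $n$-vertex graphs with equal moments below order $2n$ have equal moments at every order. This bound ignores the recursive branch, since memory is needed only for pairs on which that branch fails.

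We prove that recursion saves asymptotically one third of the order, and no more.

| Pairs considered | Largest finite first separating order |
|---|---|
| All pairs with at most $n$ vertices | $2n-O(\sqrt n)$ |
| **Those that collide under every GCN** | $\mathbf{4n/3-O(\sqrt n)}$, always below $4n/3$ |
| $n$-vertex pairs meeting the criterion of Anonymous (2027) | $n-3$, for even $n\ge6$ |

Our contributions are:

- **A lower bound from a new collision mechanism.** Connected regular graphs with binary attributes can collide at every depth and need order $4n/3-O(\sqrt n)$. Graphs of large fixed degree approach the same constant.
- **A matching upper bound.** Order below $4n/3$ detects every moment difference between GCN-colliding graphs, for arbitrary real attributes. It also suffices for the bias-free GNTK on regular one-hot graphs, or with a degree channel.
- **Limits on the earlier witnesses and on the repair.** The third-order witness of Anonymous (2027) is extremal for their criterion on six vertices. Their squared moment gap $4^{-p}$ is extremal for cubic one-hot graphs. Some collisions survive every order.

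## 2 BACKGROUND AND RELATED WORK

**Graph convolution and tangent kernels.** We use the propagation rule of Kipf & Welling (2017) and the corresponding GNTK (Du et al., 2019). Geerts et al. (2020) show that plain GCNs cannot simulate the Weisfeiler–Leman test, also called colour refinement. Dehmamy et al. (2019) study which graph moments a GCN can learn. The closest work is Anonymous (2027), from which we take the moments, the kernel, and the collision criterion restated in Section 4.1. That paper gives no bound on the order in terms of graph size.

**Walk lengths.** Fuhlbrück et al. (2024) prove that the counts of walks, or of closed walks, from a vertex are determined by the lengths below $2n$, and that this is asymptotically tight. One of their lower bounds uses graphs of Krebs & Verbitsky (2015), in which information passes repeatedly through the same few colour classes. We use that idea in a linear-algebraic form. Kong et al. (2024) use a path with a loop to prove a sharp walk-length bound for cospectral vertices. These works do not require the graphs to collide under a nonlinear model, and it is this requirement that changes the constant.

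**Neighbourhoods and double covers.** Permuting the rows of an adjacency matrix can produce another graph with the same neighbourhoods and the same bipartite double cover (Aigner & Triesch, 1994; Hammack & Mullican, 2016). Our example of order $n-3$ is of this classical type. Our main construction uses double covers differently, by exchanging which of two components is covered.

## 3 THE ORDER NEEDED TO REPAIR A COLLISION

**Setup.** Graphs are finite, simple and undirected, with real attribute matrices. Let $\widehat D_G$ be the degree matrix of $A_G+I$, and put $P_G=\widehat D_G^{-1/2}(A_G+I)\widehat D_G^{-1/2}$. A GCN computes

$$U_0=X_G,\qquad U_{t+1}=\sigma(P_GU_tW_t+\mathbf 1a_t^\top)$$

and averages the rows of the result.

For a pair $G,H$, let $P=P_G\oplus P_H$ and let $X$ stack the two attribute matrices. The bias-free ReLU GNTK starts from $\Sigma_0=\Theta_0=XX^\top$. With $g\sim\mathcal N(0,P\Sigma_{t-1}P)$ and $g_+=\max(g,0)$, it continues by

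$$\Sigma_t=2\,\mathbb E[g_+g_+^\top],\qquad \Theta_t=\Sigma_t+2\,\mathbb E[\mathbf 1_{g>0}\mathbf 1_{g>0}^\top]\odot(P\Theta_{t-1}P). \tag{2}$$

Let $b_G,b_H$ be the mean-pooling vectors, extended by zero. The two branches of FM-GNTK are

$$K_{\rm dyn}(G,H)=\sum_{t=0}^{L}\alpha_t\,b_G^\top\Theta_tb_H,\qquad K_{\rm mem}(G,H)=\sum_{p=0}^{p_{\max}}\beta_p\langle M_p(G),M_p(H)\rangle_F .$$

We take all $\alpha_t,\beta_p$ positive. Each branch is normalized to have unit diagonal, and the two are mixed with weights $1-\eta$ and $\eta>0$.

**Definition 1 (Blind pairs and their order).** A pair is *blind* if its mean-pooled ReLU GCN states agree at every depth $t\ge0$, for all widths, weights and biases. It is *kernel-blind* if its normalized $K_{\rm dyn}$ distance is zero for every $L$. Its *order* is

$$\operatorname{ord}(G,H)=\min\{p\ge0:M_p(G)\ne M_p(H)\},$$

which is infinite if all moments agree.

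A blind pair is kernel-blind whenever normalization is defined (Lemma 9). A kernel-blind pair with one-hot inputs has equal, nonzero moments $M_0$. FM-GNTK therefore separates it exactly when $p_{\max}\ge\operatorname{ord}(G,H)$.

### 3.1 Recursion saves one third of the order

The upper bound holds in two settings.

- **(A)** The pair is blind. The graphs and attributes are arbitrary.
- **(B)** The pair is kernel-blind, and the column space of $X$ contains $\mathbf 1$ and a strictly positive vector $u$ with $Pu=u$.

Setting (B) covers regular graphs with one-hot inputs, by taking $u=\mathbf 1$. It also covers arbitrary graphs whose inputs include a one-hot degree channel, by taking $u(v)=\sqrt{\deg v+1}$.

**Theorem 1 (Upper bound).** *In Setting (A) or (B), a finite order is zero or odd, and*

$$\operatorname{ord}(G,H)<\tfrac23\,(|V_G|+|V_H|).$$

**Mechanism of the saving.** Positive even moments agree on such a pair. The odd moment differences are exponential sums over the eigenvalues of $P^2$, and each contributing eigenvalue can delay separation by two orders. Each one occupies at least two of the $|V_G|+|V_H|$ available dimensions.

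If it occupies exactly two, then propagation acts on one of its eigenvectors by a scalar and a sign change on one graph. ReLU removes that sign. The absolute value of the eigenvector is thus available at every large depth, and it uses up a third dimension. Appendix A.2 gives the count.

### 3.2 The constant is attained

**Theorem 2 (Lower bound).** *Let $q=4^r$ with $r\ge5$, let $\ell\ge3$ be odd, and put $\Delta=\frac52q+\sqrt q-1$. There is a blind pair of connected $\Delta$-regular graphs with binary one-hot attributes, both on $n$ vertices, such that*

$$3q\ell\le n\le3q\ell+65q,\qquad \operatorname{ord}(G,H)=4(q-2)(\ell+1)+11 .$$

*The GCN outputs also agree for every other pointwise activation.*

For fixed $q$ the degree is bounded, and the ratio of order to size tends to $\frac43(1-2/q)$ as $\ell\to\infty$. Letting $q$ grow gives the sharp constant.

**Corollary 3 (Four-thirds law).** *Let $p^*(n)$ be the largest finite order of a blind pair of graphs with at most $n$ vertices each. Then*

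$$\tfrac43n-O(\sqrt n)\le p^*(n)<\tfrac43n .$$

*The same bounds hold for kernel-blind pairs in Setting (B).*

*Proof.* Theorem 1 gives the upper bound. For large $n$, choose a power of four with $\sqrt n\le q<4\sqrt n$, and the largest odd $\ell$ with $3q\ell+65q\le n$. Then $\ell>n/(3q)-24$. Theorem 2 gives order at least $4(q-2)\ell\ge\frac43n-\frac{8n}{3q}-96q$, and its pairs belong to both settings. □

**Mechanism of the construction.** There are three steps.

1. *Exchange double covers.* One graph contains a component $A_1$ and the double cover of a component $A_2$, with attributes on one side of the cover. The other graph reverses their roles. A GCN carries the same states in both graphs, but odd moments compare $A_1$ with $A_2$ (Appendix A.3).
2. *Delay the difference.* Take a $k$-vertex path with a loop of weight $\tau$ at one end. For a suitable signal, the odd moments do not depend on $\tau$ before order $4k-1$ (Appendix A.4).
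3. *Realize the path in a regular graph.* Hadamard matrices fold the weighted path into $(1+o(1))k$ vertices, with binary attributes (Appendix A.5).

The graphs thus have about $3k$ vertices and order $4k-1$.

## 4 LIMITS OF FIXED MEMORY

### 4.1 Comparison with other classes of pairs

The saving in Theorem 1 comes from the collision, and is absent without it.

**Proposition 4 (No collision assumed).** *Among all pairs with at most $n$ vertices each, the largest finite order lies between $2n-O(\sqrt n)$ and $2n-1$. The lower bound holds for regular graphs with binary one-hot attributes.*

Anonymous (2027, Proposition 3) proves that a pair is blind under the following *quotient-permutation criterion*. The graphs have equitable partitions with the same class proportions $\pi$ and the same class-constant attributes. Their propagation matrices act on class-constant vectors as $Q$ and $SQ$, where $S$ is a permutation matrix with $SQ=QS$ and $\pi^\top S=\pi^\top$.

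**Proposition 5 (Reach of the criterion).** *If two $n$-vertex graphs meet this criterion, their order is infinite or at most $n-3$. For every even $n\ge6$, equality is attained by connected graphs of maximum degree at most four with binary one-hot attributes.*

At $n=6$ the extremal pair is the third-order witness of Anonymous (2027). For large $\ell$, the pairs of Theorem 2 have order above $n$, so the criterion is not necessary for a collision.

### 4.2 Size of the recovered signal

**Proposition 6 (Optimal decay).** *Let a kernel-blind pair have one-hot attributes and maximum degree at most $\Delta\ge2$. Put $\rho=(\Delta-1)/(\Delta+1)$. Then all even moments agree, and for odd $p$,*

$$\|M_p(G)-M_p(H)\|_F\le2\rho^p .$$

*For regular graphs the bound improves to $\rho^p$, which a blind $\Delta$-regular pair attains at every odd $p$.*

For cubic graphs the squared bound is $4^{-p}$, exactly the gap in Theorem 1 of Anonymous (2027).

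Reweighting cannot amplify a late difference. On the extremal pairs of Proposition 5, the FM-GNTK distance is at most $18(3/5)^{n-3}$ for every choice of depth, order and weights (Appendix A.8).

### 4.3 Collisions that no order repairs

**Proposition 7 (Incomplete repair).** *There is a blind pair of connected regular 24-vertex graphs with binary one-hot attributes whose order is infinite, but which one round of colour refinement separates.*

## 5 DISCUSSION AND CONCLUSION

For GCN collisions that moments can repair, the worst-case memory order is $(4/3-o(1))n$. The factor four is the delay of a signal on a path, and the factor three is the cost of hiding that signal from the network.

The lower bound applies to the bias-free GNTK without further assumptions. We have not proved the upper bound for that kernel outside Setting (B). For irregular graphs with no degree channel we obtain only $2n-1$, unless the biased GCN collides too. We also do not know whether the term $O(\sqrt n)$ is necessary. All results are worst-case statements about synthetic graphs, and make no claim about the orders needed on molecular data.

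## A PROOFS AND DERIVATIONS

### A.1 Feature spaces of a colliding pair

We work on $\Omega=V_G\sqcup V_H$ and put $N=|\Omega|$. Products, quotients and absolute values of vectors are taken coordinatewise. Define

$$[f,g]=\frac1{|V_G|}\sum_{v\in V_G}f(v)g(v)-\frac1{|V_H|}\sum_{v\in V_H}f(v)g(v).$$

This symmetric bilinear form is nondegenerate, and $P$ is self-adjoint for it. The entries of $M_p(G)-M_p(H)$ are $[X_i,P^pX_j]$, where the $X_i$ are the columns of $X$. For a subspace $\mathcal S$, write $\mathcal S^+=\operatorname{span}\{g_+:g\in\mathcal S\}$.

**Lemma 8 (ReLU spans).** *If $\mathcal S$ contains a strictly positive vector $w$, then $\mathcal S^+=w\mathcal A$, where $\mathcal A$ is the algebra of functions constant on the classes of some partition of $\Omega$. In particular, $\mathcal S^+$ contains $\mathcal S$ and is closed under $f\mapsto|f|$ and $(f,g)\mapsto fg/w$.*

*Proof.* Put two vertices in the same class if $g/w$ agrees on them for every $g\in\mathcal S$. Then both $\mathcal S$ and $\mathcal S^+$ lie in $w\mathcal A$. A generic $g\in\mathcal S$ gives different values of $g/w$ on different classes. Take a threshold $\theta$ just below each value. The vectors $(g-\theta w)_+=w\,(g/w-\theta)_+$ form a triangular basis of $w\mathcal A$. □

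**Lemma 9 (Feature spaces).** *Suppose that the pair is blind, or that it is kernel-blind and $\mathbf 1\in\operatorname{col}X$. There are subspaces $\mathcal F_0=\operatorname{col}X,\mathcal F_1,\dots$ with the following properties.*

1. *$P\mathcal F_t\subseteq\mathcal F_{t+1}$ and $[\mathbf 1,\mathcal F_t]=0$ for $t\ge0$.*
2. *For $t\ge1$, the space $\mathcal F_t$ is closed under absolute values and $[\mathcal F_t,\mathcal F_t]=0$.*
3. *In Settings (A) and (B), only finitely many different subspaces occur.*

*Moreover, a blind pair is kernel-blind whenever normalization is defined.*

*Proof.* **Blind pairs.** Put $\mathcal F_{t+1}=(P\mathcal F_t+\mathbb R\mathbf 1)^+$. Running finitely many networks in parallel shows that $\mathcal F_t$ is the span of all possible depth-$t$ GCN channels. Blindness therefore gives $[\mathbf 1,\mathcal F_t]=0$. By Lemma 8 with $w=\mathbf 1$, each $\mathcal F_t$ with $t\ge1$ is the algebra of a partition and contains $P\mathcal F_{t-1}$. Hence $[f,g]=[\mathbf 1,fg]=0$ on it. There are finitely many partitions, so all three properties hold.

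By induction in (2), the columns of $\Sigma_t$ and $\Theta_t$ lie in $\mathcal F_t$. Indeed, $g$ lies in the algebra $\mathcal F_t$ almost surely, and so do $g_+$, $\mathbf 1_{g>0}$ and the columns of $P\Theta_{t-1}P$. Thus $(b_G-b_H)^\top\Theta_t=0$ for all $t$, which proves the last assertion.

**Kernel-blind pairs.** Put $\mathcal F_{t+1}=(P\mathcal F_t)^+$. Then $\operatorname{col}\Sigma_t=\mathcal F_t$ by induction. Indeed, the Gaussian $g$ has support $P\mathcal F_{t-1}$, and by continuity $\mathbb E(b^\top g_+)^2=0$ exactly when $b\perp\mathcal F_t$. The Schur product theorem gives $\Theta_t\succeq\Sigma_t$.

Zero normalized distance at depth $L$ means that, for some $c>0$,

$$\sum_{t\le L}\alpha_t\,(b_G-cb_H)^\top\Theta_t\,(b_G-cb_H)=0 .$$

Hence $b_G-cb_H\perp\mathcal F_t$ for $t\le L$. Since $\mathbf 1\in\mathcal F_0$, we get $c=1$, and so $[\mathbf 1,\mathcal F_t]=0$ for all $t$.

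The vector $w_t=P^t\mathbf 1$ is strictly positive. By induction, $w_t\in P\mathcal F_{t-1}\subseteq\mathcal F_t$, and Lemma 8 applies with $w=w_t$. For $f,g\in\mathcal F_t$ we obtain

$$[f,g]=[w_t,fg/w_t]=[\mathbf 1,P^t(fg/w_t)]=0,$$

because $P^t\mathcal F_t\subseteq\mathcal F_{2t}$. In Setting (B), Lemma 8 also applies with the fixed vector $w=u$ at every step. Each $\mathcal F_t$ with $t\ge1$ is then determined by a partition, which gives property 3. □

Since $P^jX_i\in\mathcal F_j$, property 2 implies

$$M_{2j}(G)=M_{2j}(H)\qquad(j\ge1). \tag{3}$$

### A.2 Proof of Theorem 1

Let the order $p$ be finite and positive. By (3), it is odd. Moment matrices are symmetric, so some $x\in\operatorname{col}X$ has $[x,P^px]\ne0$, while $[x,P^jx]=0$ for all $j<p$.

For $\lambda\ge0$, put $Z_\lambda=\ker(P^2-\lambda^2I)$ and write $x=\sum_\lambda x_\lambda$ with $x_\lambda\in Z_\lambda$. These eigenspaces are mutually orthogonal for $[\cdot,\cdot]$, so the form is nondegenerate on each. We have

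$$[x,P^{2j+1}x]=\sum_{\lambda>0}\lambda^{2j}\,[x_\lambda,Px_\lambda].$$

Call $\lambda>0$ *active* if $[x_\lambda,Px_\lambda]\ne0$, and let $m\ge1$ be the number of active values. By invertibility of the Vandermonde matrix, the sum is nonzero for some $j\le m-1$. Thus $p\le2m-1$, and it suffices to prove $3m\le N$.

**Step 1: deep features contain the spectral components.** By Lemma 9(3), there is $T\ge1$ such that every $\mathcal F_t$ with $t\ge T$ recurs at infinitely many indices of the same parity as $t$.

For even $t\ge T$, the space $\mathcal F_t$ therefore contains $P^sx=\sum_{\lambda>0}\lambda^sx_\lambda$ for infinitely many even $s$. Divide by the largest $\lambda^s$ and let $s\to\infty$. This puts the leading component in $\mathcal F_t$. Subtract that component and repeat. For odd indices, use $P^sx=\sum_{\lambda>0}\lambda^{s-1}Px_\lambda$. For all $\lambda>0$ we obtain

$$x_\lambda\in\mathcal F_t\quad(t\ge T\text{ even}),\qquad Px_\lambda\in\mathcal F_t\quad(t\ge T\text{ odd}). \tag{4}$$

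In particular, $[x_\lambda,x_\lambda]=[Px_\lambda,Px_\lambda]=0$. For active $\lambda$, the space $E_\lambda=\operatorname{span}(x_\lambda,Px_\lambda)$ is thus a nondegenerate plane. Its only isotropic lines are $\mathbb Rx_\lambda$ and $\mathbb RPx_\lambda$.

**Step 2: two-dimensional eigenspaces create persistent features.** Call an active $\lambda$ *thin* if $\dim Z_\lambda=2$, and let $a$ be the number of thin values. Let $J$ multiply a vector by $+1$ on $V_G$ and by $-1$ on $V_H$. It commutes with $P$ and preserves the form.

For thin $\lambda$, the vector $Jx_\lambda$ is isotropic and lies in $Z_\lambda=E_\lambda$. It is not a multiple of $x_\lambda$, because $[x_\lambda,Jx_\lambda]>0$. Hence it is a multiple of $Px_\lambda$.

Let $Y$ be the span of the $x_\lambda$ for thin $\lambda$, so that $\dim Y=a$. By (4), each $y\in Y$ lies in $\mathcal F_t$ for even $t\ge T$, and $Jy$ lies in $\mathcal F_t$ for odd $t\ge T$. Since $|y|=|Jy|$, the vector $|y|$ belongs to

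$$\mathcal C=\{f:\ f\in\mathcal F_t\text{ for all sufficiently large }t\}.$$

Choose a basis $y_1,\dots,y_a$ of $Y$ and vertices $v_1,\dots,v_a$ with $y_i(v_j)=\delta_{ij}$. The vectors $|y_i|$ are independent, so $\dim\mathcal C\ge a$.

**Step 3: count dimensions.** The subspace $\mathcal C$ is $P$-invariant. It is therefore the direct sum of the spaces $\mathcal C\cap Z_\lambda$, whose dimensions we denote by $c_\lambda$. By Lemma 9(2) and (4), we have $[\mathcal C,\mathcal C]=0$ and $[\mathcal C,E_\lambda]=0$.

For active $\lambda$, the space $\mathcal C\cap Z_\lambda$ is thus totally isotropic inside the orthogonal complement of $E_\lambda$ in $Z_\lambda$. That complement is nondegenerate, so $\dim Z_\lambda\ge2+2c_\lambda$. Consequently,

$$\dim Z_\lambda\ge\begin{cases}2+c_\lambda&\text{if $\lambda$ is thin},\\ 3+c_\lambda&\text{if $\lambda$ is active and not thin},\\ c_\lambda&\text{otherwise.}\end{cases}$$

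The middle case follows from non-thinness if $c_\lambda=0$, and from $2+2c_\lambda\ge3+c_\lambda$ otherwise. Summing gives $N\ge3m-a+\dim\mathcal C\ge3m$. □

### A.3 Exchanging double covers

Let a finite set $W$ be partitioned into *cells*. A vector on $W$ is *flat* if it is constant on each cell, and *balanced* if it sums to zero on each cell. Suppose we are given the following data.

- Symmetric matrices $A_1,A_2$ on $W$ that preserve flat vectors and agree on them. By symmetry, both also preserve balanced vectors.
- Vectors $z_1,z_2\in\{0,1\}^W$ with the same cell sums. Write $z_i=\bar z+y_i$, with $\bar z$ flat and $y_i$ balanced.

Take three copies of $W$ and any set of extra vertices, with $n$ vertices in total. A *stack* is the union of the three copies of a cell, or a single extra vertex. Let $\Gamma$ be a symmetric matrix that is constant on each product of two stacks. Define

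$$\widehat A_G=\Gamma+\begin{pmatrix}A_1&0&0&0\\0&0&A_2&0\\0&A_2&0&0\\0&0&0&0\end{pmatrix},\qquad z_G=(z_1,z_2,0,0),\qquad X_G=(z_G,\ \mathbf 1-z_G). \tag{5}$$

Define $\widehat A_H,z_H,X_H$ by exchanging the indices 1 and 2. A vertex is *marked* if its $z$-entry is one.

**Lemma 10 (Cover exchange).** *Suppose that $\widehat A_G-I$ and $\widehat A_H-I$ are adjacency matrices of simple $\Delta$-regular graphs. Then their pooled GCN states agree for every pointwise activation. Their even moments agree, and for odd $p$,*

$$M_p(G)-M_p(H)=\frac{y_1^\top A_1^py_1-y_2^\top A_2^py_2}{n(\Delta+1)^p}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

*Proof.* We claim that the state of $G$ has the block form $(R_1,R_2,R_0,R_*)$ at even depths and $(R_1,R_0,R_2,R_*)$ at odd depths. Here $R_0$ has flat columns, and the state of $H$ is obtained by exchanging $R_1$ and $R_2$. This holds at depth zero.

Such states have equal sums on every stack. Hence $\Gamma$ sends both to the same matrix $(\Lambda,\Lambda,\Lambda,\Lambda_*)$, with $\Lambda$ flat. From an even depth, multiplication by $\widehat A_G$ and $\widehat A_H$ gives, respectively,

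$$(\Lambda+A_1R_1,\ \Lambda+A_2R_0,\ \Lambda+A_2R_2,\ \Lambda_*),$$
$$(\Lambda+A_2R_2,\ \Lambda+A_1R_0,\ \Lambda+A_1R_1,\ \Lambda_*).$$

Since $A_1R_0=A_2R_0$ is flat, these have the required form. The step from an odd depth is the same with the second and third copies exchanged. Division by $\Delta+1$ and shared row-wise maps preserve the form. The two states always have the same multiset of rows, so their means agree.

For the moments, split $\mathbb R^n$ into two orthogonal subspaces. The first consists of vectors that are flat on each copy. The second consists of vectors that are balanced on each copy and zero on the extra vertices. Both are invariant under $\widehat A_G$ and $\widehat A_H$.

On the first subspace the two matrices agree, and $z_G,z_H$ have the same component. On the second, $\Gamma$ vanishes. Its contribution to $z_G^\top\widehat A_G^pz_G$ is $y_1^\top A_1^py_1$ for odd $p$, and $y_1^\top A_1^py_1+y_2^\top A_2^py_2$ for even $p$. This determines the upper-left entry of the moment difference. By regularity, the row sums of $M_p$ are the attribute frequencies, which agree. Symmetry then determines the other entries. □

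### A.4 A path whose odd moments hide a loop

For $k\ge2$ and $\tau>0$, let $T_\tau$ be the adjacency matrix of the $k$-vertex path with its $(1,1)$ entry changed to $\tau$. Let $e_1,\dots,e_k$ be the standard basis, and put

$$x_\tau=\tau^{-1/2}e_1-\tau^{1/2}e_2 .$$

**Lemma 11 (Delayed odd moments).** *For odd $p<4k-1$, the number $x_\tau^\top T_\tau^px_\tau$ does not depend on $\tau$. For $p=4k-1$, it equals $\tau^2$ plus a number independent of $\tau$.*

*Proof.* Extend the basis by $e_{k+1}=0$ and $e_{2k+2-i}=-e_i$ for $1\le i\le k$. Then $T_\tau e_i=e_{i-1}+e_{i+1}$ for $2\le i\le2k$, and consecutive $e_i$ are orthogonal. Set

$$v_j=\tau^{-1/2}e_{j+1}-\tau^{1/2}e_{j+2}\qquad(0\le j\le2k-1).$$

The loop term cancels in $T_\tau v_0$, giving $T_\tau v_0=v_1$. Also $T_\tau v_j=v_{j-1}+v_{j+1}$ for $1\le j\le2k-2$. Hence $v_j=\chi_j(T_\tau)x_\tau$, where

$$\chi_0=1,\qquad\chi_1=t,\qquad\chi_{j+1}=t\chi_j-\chi_{j-1}.$$

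For $0\le j\le2k-2$, the polynomial $\chi_j\chi_{j+1}$ is odd and monic of degree $2j+1$. Moreover,

$$x_\tau^\top(\chi_j\chi_{j+1})(T_\tau)\,x_\tau=\langle v_j,v_{j+1}\rangle=-\langle e_{j+1},e_{j+3}\rangle-\|e_{j+2}\|^2,$$

which does not depend on $\tau$. These polynomials span the odd polynomials of degree at most $4k-3$, proving the first claim.

Finally, $t\chi_{2k-1}^2$ is odd and monic of degree $4k-1$. Since $v_{2k-1}=\tau^{1/2}e_1-\tau^{-1/2}e_2$, we have $\langle v_{2k-1},T_\tau v_{2k-1}\rangle=\tau^2-2$. □

### A.5 Proof of Theorem 2

Put $\kappa=\sqrt q/2$, which is divisible by 16, and $k=(q-2)(\ell+1)+3$. For $\tau\in\{2,\frac12\}$ we construct a matrix $A^{(\tau)}$ that acts as $\kappa T_\tau$ on a space of balanced vectors.

**Step 1: a Hadamard block.** The matrix $\mathsf H=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes r}$ is symmetric with entries $\pm1$. It satisfies $\mathsf H^2=qI$ and $\mathsf H\mathbf 1=2\kappa\mathbf 1$. Hence

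$$B=\tfrac12(\mathbf 1\mathbf 1^\top+\mathsf H)$$

is a symmetric $0/1$ matrix with row sums $q/2+\kappa$.

Split its $q$ indices into two *halves* according to the sign of the eigenvector $(1,1,-1,-1)\otimes\mathbf 1$. Then $B$ preserves the vectors that are constant on halves. It also preserves their orthogonal complement, on which $B/\kappa$ is an orthogonal involution.

That complement has an orthogonal basis $g_1,\dots,g_{q-2}$, obtained by placing the nonconstant rows of a Sylvester–Hadamard matrix of order $q/2$ on each half. Each $g_i$ is supported on one half, with $\kappa^2$ entries equal to $+1$ and $\kappa^2$ equal to $-1$.

**Step 2: the matrices.** The set $W$ consists of:

- layers $L_1,\dots,L_\ell$, each a copy of the $q$ indices;
- pairs $\{c_i^+,c_i^-\}$ for $0\le i\le q-2$;
- four sets $K_1^\pm,K_2^\pm$ of size $\kappa^2$, each divided into quadruples.

The cells are the half-layers, the pairs, and the two sets $K_i=K_i^+\cup K_i^-$. Thus $q\ell\le|W|<q\ell+3q$.

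Put edges of weight $+1$ as follows, with signs read consistently.

- Join consecutive layers by the biadjacency matrix $B$.
- For $1\le i\le q-2$, join $c_{i-1}^\pm$ to the vertices of $L_1$ where $g_i=\pm1$. Join $c_i^\pm$ to the vertices of $L_\ell$ where $g_i=\pm1$.
- Join $c_0^\pm$ to all of $K_2^\pm$.
- Join $K_1^\pm$ to $K_2^\pm$ by a $\kappa$-regular bipartite graph.

Put edges of weight $-1$ inside $K_1$.

- Within each of $K_1^+$ and $K_1^-$, use a regular graph of degree $\kappa(1-\tau/2)$.
- Between these two sets, use a regular bipartite graph of degree $\kappa(1+\tau/2)$.

We obtain each of these regular graphs from a regular graph on the quadruples, replacing every edge by $K_{4,4}$. This is possible because each degree is a multiple of four and smaller than $\kappa^2$, and the number $\kappa^2/4$ of quadruples in each set is even.

Let $A^{(\tau)}$ be the resulting weighted adjacency matrix. Its row sums on each block of cells are constant and independent of $\tau$; inside $K_1$ they equal $-2\kappa$. The two matrices therefore preserve flat vectors and agree on them.

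**Step 3: the embedded path.** Define the unit vectors

$$h_i=\frac{\mathbf 1_{K_i^+}-\mathbf 1_{K_i^-}}{\sqrt2\,\kappa},\qquad \gamma_i=\frac{\mathbf 1_{c_i^+}-\mathbf 1_{c_i^-}}{\sqrt2},\qquad f_{i,j}=\frac{(B/\kappa)^{j-1}g_i}{\sqrt2\,\kappa}\ \text{ on }L_j .$$

They are balanced and mutually orthogonal. List them as $e_1,\dots,e_k$ in the order

$$h_1,\ h_2,\ \gamma_0,\ f_{1,1},\dots,f_{1,\ell},\ \gamma_1,\ f_{2,1},\dots,f_{2,\ell},\ \gamma_2,\ \dots,\ \gamma_{q-2}.$$

We claim that $A^{(\tau)}$ acts on this list as $\kappa T_\tau$.

- On the sets $K_i$, the chosen degrees give $A^{(\tau)}h_1=\kappa(\tau h_1+h_2)$ and $A^{(\tau)}h_2=\kappa(h_1+\gamma_0)$. The restriction of $A^{(\tau)}\gamma_0$ to $K_2$ is $\kappa h_2$.
- Between layers, $B$ sends $f_{i,j}$ to $\kappa f_{i,j\pm1}$, since $B/\kappa$ is an involution on these vectors.
- On $L_1$, the vector $A^{(\tau)}\gamma_{i-1}$ equals $g_i/\sqrt2=\kappa f_{i,1}$. Conversely, $f_{i,1}$ is balanced, so its sum over $\{g_{i'}=\pm1\}$ is $\pm\frac12\langle g_{i'},f_{i,1}\rangle=\pm\delta_{ii'}\kappa/\sqrt2$. Thus $A^{(\tau)}f_{i,1}$ equals $\kappa\gamma_{i-1}$ on the pairs.
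- Since $\ell$ is odd, $f_{i,\ell}$ is again a copy of $g_i/(\sqrt2\kappa)$. The same calculation links it to $\gamma_i$.

These cases account for all edges, proving the claim.

**Step 4: binary attributes.** Put $(\xi_1,\xi_2)=\sqrt2\,(\tau^{-1/2},-\tau^{1/2})$. This is $(1,-2)$ for $\tau=2$ and $(2,-1)$ for $\tau=\frac12$. Mark $2\pm\xi_i$ vertices in each quadruple of $K_i^\pm$, and no other vertices. The indicator of the marked set is

$$z^{(\tau)}=\tfrac12\mathbf 1_{K_1\cup K_2}+\tfrac\kappa2\,x_\tau+\zeta,$$

where $x_\tau=\tau^{-1/2}h_1-\tau^{1/2}h_2$, and $\zeta$ is supported on the quadruples and sums to zero on each. The four columns of a quadruple are identical, so $A^{(\tau)}\zeta=0$.

The flat part does not depend on $\tau$. For $p\ge1$, the balanced part $y=\frac\kappa2x_\tau+\zeta$ satisfies

$$y^\top(A^{(\tau)})^py=\tfrac14\kappa^{p+2}\,x_\tau^\top T_\tau^px_\tau. \tag{6}$$

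**Step 5: regularity.** Use (5) with $(A_1,z_1)=(A^{(2)},z^{(2)})$ and $(A_2,z_2)=(A^{(1/2)},z^{(1/2)})$. Start with no extra vertices. Let $\Gamma$ equal one within each stack and zero elsewhere.

Positive edges join different cells, and negative edges join distinct vertices in one cell. Thus $\widehat A_G$ and $\widehat A_H$ are $0/1$ matrices with unit diagonal. Their row sums agree and are as follows.

| Stack | Row sum |
|---|---|
| Half of an interior layer | $5q/2+2\kappa=\Delta+1$ |
| Half of $L_1$ or $L_\ell$ | $5q/2+\kappa-1$ |
| Pair with $i<q-2$ | $q/2+6$ |
| Last pair | $q/4+6$ |
| $K_2$ | $3q/2+\kappa+1$ |
| $K_1$ | $3q/2-\kappa$ |

We fill the missing degrees by a completion in the style of Erdős & Kelly (1963).

Group the deficient stacks into eleven batches, each of constant degree and size at most $3q/2\le\Delta$. Seven batches are single stacks: the four end half-layers, $K_1$, $K_2$ and the last pair. The other pairs fit into four batches of at most $q/4$ stacks each. If a batch lacks $\delta$ neighbours per vertex, join it completely to $\delta$ new *hubs*. This creates at most $11\Delta$ hubs, each of degree at most $\Delta$.

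Add $s\in\{11\Delta,11\Delta+1\}$ further vertices, making the total number of vertices even. Supply the missing edges of the hubs, one hub at a time, by going cyclically through these $s$ vertices. No edge is repeated, and their resulting degrees are at most $\Delta$ and differ by at most one.

Their remaining deficiencies therefore lie in $[0,s-1]$ and differ by at most one. The sum of the deficiencies is even, because the total number of vertices is even. Such a sequence is the degree sequence of a simple graph. To see this, minimize the sum of squared degrees among $s$-vertex graphs with the required number of edges. If two degrees differed by two or more, moving an edge would lower that sum. Add such a graph on the $s$ vertices.

Each new vertex is adjacent to a union of stacks, and the same edges are added to $G$ and $H$. All new edges and unit self-loops can thus be included in $\Gamma$. Both graphs are now $\Delta$-regular, and

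$$3q\ell\le n\le3q\ell+9q+22\Delta+1\le3q\ell+65q .$$

**Step 6: connectivity and order.** Each stack is connected, since the first copy of a cell is completely joined to the other two. Every row of $B$ meets both halves, because its sum exceeds $q/2$. Every pair is attached to a layer, and $K_1$ is attached to $c_0^\pm$ through $K_2$. All three copies of $W$ therefore lie in one component. Delete any other components. They consist of extra vertices and are the same in both graphs.

Lemma 10 shows that the pair is blind. Together with (6) and Lemma 11, it shows that the first unequal moment has order

$$4k-1=4(q-2)(\ell+1)+11 .\qquad\square$$

### A.6 Proof of Proposition 4

The sequence $[x,P^px]$ is a linear combination of at most $2n$ distinct geometric sequences. If its first $2n$ terms vanish, the Vandermonde argument shows that all terms vanish. This proves the upper bound.

For the lower bound, use one copy of $W$ and the matrices $\Gamma+A^{(\tau)}$, for $\tau\in\{2,\frac12\}$. Start with $\Gamma$ equal to one within cells. The interior layers again have the largest row sum, now $3q/2+2\kappa$. The completion in Step 5 gives two regular graphs with $q\ell+O(q)$ vertices.

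Mark only $c_{q-2}^+$. The flat parts contribute equally to the moments, and the balanced part is $e_k/\sqrt2$. The number $e_k^\top T_\tau^pe_k$ first depends on $\tau$ at $p=2k-1$, the length of the shortest closed walk from the last vertex that uses the loop. The order is therefore $2k-1$. Taking $q\asymp\sqrt n$ and $\ell$ as large as possible gives $2n-O(\sqrt n)$. □

### A.7 Proof of Proposition 5

**Upper bound.** Let the partitions have $k$ classes, and use the inner product weighted by $\pi$. Both $Q$ and $SQ$ are self-adjoint, and $S$ is orthogonal. Hence $SQ=QS^{-1}=S^{-1}Q$, so $S^2Q=Q$. All even moments agree.

Let $E=\ker(S+I)$. Its dimension $e$ is the number of even cycles of $S$, so $2e\le k\le n$. Let $\theta_1,\dots,\theta_e$ be the eigenvalues of $Q$ on $E$. For odd $j$, the operator $Q^j-(SQ)^j$ equals $2Q^j$ on $E$ and zero on $E^\perp$. For any combination $x$ of attribute columns,

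$$[x,P^{2j+1}x]=2\sum_{i=1}^ec_i\theta_i\,\theta_i^{2j}\qquad\text{with }c_i\ge0. \tag{7}$$

A finite order $p$ is thus odd and at most $2e-1$.

Suppose that $p\ge n-2$. Then $2e\ge n-1$ and $p=2e-1$. If $k=n-1$, the permutation $S$ has no fixed class. However, exactly one class has size two, and $S$ preserves class sizes. This is a contradiction, so $k=n$.

The classes are now single vertices, and $P_H=SP_G$. Counting nonzero entries in rows shows that the degree multisets agree. Therefore $\operatorname{tr}P_G=\operatorname{tr}P_H$, which gives $\sum_i\theta_i=0$.

Choose $x$ so that (7) vanishes for $j<e-1$ but not for $j=e-1$. The Vandermonde system forces the $\theta_i^2$ to be distinct, and gives

$$c_i\theta_i=\frac{\gamma}{\prod_{j\ne i}(\theta_i^2-\theta_j^2)}\qquad\text{for some }\gamma\ne0 .$$

When ordered by increasing modulus, the $\theta_i$ are thus nonzero and alternate in sign. Their moduli increase strictly, so their sum is nonzero. This contradiction proves $p\le n-3$.

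**Equality.** Let $F$ be a triangle with a pendant path of $n/2-3$ edges. Let $o$ be the far end of the path, or a triangle vertex if $n=6$. On $V_F\times\{0,1\}$, let $S$ exchange the two vertices above each vertex of $F$. Define

$$A_G+I=A_F\otimes I_2+I\otimes\mathbf 1\mathbf 1^\top,\qquad A_H+I=S(A_G+I).$$

Both graphs are connected, with equal degrees of at most four. We have $P_H=SP_G=P_GS$, so the partition into single vertices meets the criterion.

Mark one vertex above $o$ in both graphs. On vectors with $Sx=-x$, the matrix $P_G$ acts as $A_F$ with positive edge weights. For odd $p$, the difference $\frac1nX_G^\top(I-S)P_G^pX_G$ is therefore nonzero exactly when $F$ has a closed walk of length $p$ at $o$. The shortest such odd length is $2(n/2-3)+3=n-3$. □

### A.8 Proof of Proposition 6

By Lemma 9(1), the graphs have the same attribute frequencies $\pi$, and hence the same $M_0$. The other even moments agree by (3).

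On the finite spectrum of $P$, the function $|t|^p$ coincides with an even polynomial. Hence $X_G^\top|P_G|^pX_G/|V_G|$ is also the same for both graphs. Let $P_G^-=(|P_G|-P_G)/2$ and put $N_G=X_G^\top(P_G^-)^pX_G/|V_G|$. For odd $p$,

$$M_p(G)-M_p(H)=2(N_H-N_G).$$

Let $D_G=\widehat D_G-I$. Since $A_G+D_G\succeq0$ and $(1-\rho)\Delta=1+\rho$,

$$A_G+I+\rho\widehat D_G=(A_G+D_G)+\big((1+\rho)I-(1-\rho)D_G\big)\succeq0 .$$

Thus $P_G\succeq-\rho I$, and $0\preceq N_G\preceq\rho^pC$ with $C=\operatorname{diag}\pi$. For regular graphs, $P_G^-\mathbf 1=0$, so we may instead take $C=\operatorname{diag}\pi-\pi\pi^\top$. The same bounds hold for $N_H$.

Put $E=N_H-N_G$. Both $\rho^pC+E$ and $\rho^pC-E$ are positive semidefinite. The trace of their product is nonnegative, which gives $\|E\|_F\le\rho^p\|C\|_F$.

In general, $\|\operatorname{diag}\pi\|_F\le1$. In the regular case, write $s_j=\sum_i\pi_i^j$. Cauchy–Schwarz gives $s_3\ge s_2^2$, so

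$$\|C\|_F^2=s_2-2s_3+s_2^2\le s_2-s_2^2\le\tfrac14 .$$

This proves both bounds.

For equality, compare two copies of $K_\Delta$ joined by a perfect matching with $K_{\Delta,\Delta}$, assigning attributes by side. They meet the criterion, with

$$Q=\frac1{\Delta+1}\begin{pmatrix}\Delta&1\\1&\Delta\end{pmatrix}$$

and $S$ the swap. For odd $p$, the moment difference is $\frac12\rho^p\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, whose norm is $\rho^p$. □

**Distance for the extremal pairs of Proposition 5.** Here every moment difference has norm at most $2(3/5)^{n-3}$. The fixed vector $u=\sqrt{\deg+1}$ has entries in $[1,\sqrt5]$, so $P^p\mathbf 1\ge\mathbf 1/\sqrt5$. The four entries of $M_p$ thus sum to at least $1/\sqrt5$, and $\|M_p\|_F\ge1/(2\sqrt5)$.

Apply the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$ to the weighted memory features. The normalized memory distance is at most $8\sqrt5\,(3/5)^{n-3}<18(3/5)^{n-3}$. The dynamic distance is zero, so the same bound holds for FM-GNTK.

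### A.9 Proof of Proposition 7

Use (5) with the single cell $W=\mathbb Z_8$, no extra vertices, and $\Gamma=\mathbf 1\mathbf 1^\top$. Let $A_1=A_2$ be minus the adjacency matrix of the 8-cycle. Both graphs are complements of disconnected 2-regular graphs on 24 vertices, so they are connected and 21-regular.

Let $z_1$ and $z_2$ be the indicators of $\{0,1,3,4\}$ and $\{0,1,2,5\}$, a classical homometric pair (Patterson, 1944). Each set has the cyclic distances $1,1,2,3,3,4$. Their quadratic forms therefore agree for every symmetric circulant matrix, including all powers of $A_1$. By Lemma 10, the pair is blind and all its moments agree.

Both graphs have eight marked vertices. In $H$, vertex 1 of the first copy is marked and is nonadjacent to two other marked vertices. In $G$, every marked vertex is nonadjacent to at most one other marked vertex. One round of colour refinement therefore separates the graphs. □
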